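# Coercive Equilibrium and Quasi-Equilibrium Problems under Generalized Quasimonotonicity. Existence from One Application of Brouwer's Theorem

Claude

*Autonomous unpublished manuscript*

We give a short proof of the existence theorem of M. Ait Mansour, R.-A. Elakri and M. Laghdir [Minimax Theory Appl. 2 (2017) 175–229] for coercive quasi-equilibrium problems in normed spaces. In that theorem the constraint map is closed, lower semicontinuous and convex-valued. The bifunction is quasiconvex in its second argument and satisfies a closedness condition and one of five generalized monotonicity conditions. The conclusion is a Minty solution, which is a standard solution under the upper sign property.

The original proof has two topological steps, the KKM lemma and Himmelberg's fixed point theorem. We replace the first by the minimization of a convex function on a polytope, following an idea of Granas and Lassonde, and the second by a single application of Brouwer's theorem. The same lemmas give the two unified theorems of that paper for a fixed constraint set. Two cases of the original statements are false as printed. We give counter-examples and prove both cases with a corrected hypothesis on the diagonal.

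*Keywords:* Brouwer's theorem, coercivity, equilibrium problems, Minty solutions, quasi-equilibrium problems, φ-quasimonotonicity, upper sign property.

*Mathematics Subject Classification:* 49J35, 49J40, 47H10, 90C47

## 1. Introduction

Throughout, $C$ is a nonempty convex subset of a real normed space $X$, and $f,\varphi:C\times C\to\mathbb R$ are two bifunctions. Neither completeness of $X$ nor closedness of $C$ is required. For $y\in C$ put
$$F(y)=\{z\in C:\ f(y,z)\le\varphi(y,z)\}.$$
The equilibrium problem $EP(f,C)$ asks for $x\in C$ such that $f(x,y)\ge0$ for all $y\in C$, and its solution set is written $S(f,C)$. The *global Minty solutions* are the points of
$$M^\varphi(f,C)=\bigcap_{y\in C}F(y).$$
The set $M_L^\varphi(f,C)$ of *local Minty solutions* consists of those $x\in C$ which belong to $F(y)$ for all $y\in C$ close to $x$.

When the constraints are given by a map $K:C\rightrightarrows C$, one obtains the quasi-equilibrium problem and its Minty form:
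$$QEP(f,K):\quad \text{find } x\in K(x)\text{ with } f(x,y)\ge0\quad\forall y\in K(x),$$
$$MQEP(f,K):\quad \text{find } x\in K(x)\text{ with } f(y,x)\le0\quad\forall y\in K(x).$$

Ait Mansour, Elakri and Laghdir [1] call $f$ *φ-quasimonotone* if $f(x,y)>0$ implies $f(y,x)\le\varphi(y,x)$, and *φ-pseudomonotone* if $f(x,y)\ge0$ already implies it. We keep their numbering of the assumptions. Below, $x,y$ range over $C$ and $Y$ over the nonempty finite subsets of $C$.

- $(\mathbb H_0)$ $f(x,x)=0$.
- $(\mathbb H_1)$ $f(x,x)\ge0$.
- $(\mathbb H_2)$ $F(y)$ is closed in $C$.
- $(\mathbb H_3)$ $\mathrm{Conv}\,Y\subset\bigcup_{y\in Y}F(y)$ (proper φ-quasimonotonicity).
- $(\mathbb H_4)$ Each $f(x,\cdot)$ is strictly quasiconvex, and $f$ is φ-quasimonotone.
- $(\mathbb H_5)$ $\min_{y\in Y}f(y,z)\le f(z,z)$ whenever $z\in\mathrm{Conv}\,Y$.
- $(\mathbb H_6)$ Each $f(x,\cdot)$ is quasiconvex, $f$ is φ-quasimonotone, and $(\mathbb H_3)$ fails.
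- $(\mathbb H_7)$ Each $f(x,\cdot)$ is quasiconvex, and $f$ is φ-pseudomonotone.

In [1], $(\mathbb H_2)$ asks that $F(y)$ have a closed intersection with every compact subset of $C$. This is the same condition, because a convergent sequence together with its limit is compact.

The existence theory of [1] culminates in Theorem 7.9 of that paper. For $\varphi=0$, it solves $MQEP(f,K)$ under combinations of the above assumptions, together with quasiconvexity, closedness and coercivity conditions on $f$ and convexity and continuity conditions on $K$. Its proof passes through two unified theorems for a fixed set, Theorems 5.26 and 5.39. These rest on the KKM lemma, a discussion of cases, and a coercive extension (Proposition 5.37) stated without proof. The Minty solution map is then shown to be upper semicontinuous, and Himmelberg's theorem is applied to it, in the manner of Joly and Mosco [13].

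The closest other results known to us concern narrower settings. Aussel, Cotrina and Iusem [2] treat compact sets in finite dimension. Cotrina [8, Proposition 4.2] and Cotrina and Svensson [10, Proposition 3.1 and Theorem 5.1] treat compact sets in infinite dimension. For properly quasimonotone bifunctions they too need two topological steps: one to solve the problem on each $K(x)$, and then Kakutani's theorem. Cotrina, Hantoute and Svensson [9, Theorem 3.1] avoid the solution map and allow unbounded sets, but they work in $\mathbb R^n$, under another coercivity condition, and use the theorems of Michael and Himmelberg.

Our proof of [1, Theorem 7.9], restated as Theorem 4.2, runs as follows.

**(A)** All five cases imply $(\mathbb H_3)$ and the convexity of the sets $F(y)$, so only one case has to be treated: Lemma 2.2.

**(B)** With convex sets $F(y)$, the coercive Minty problem on a fixed set needs no fixed point or KKM theorem. It is enough to minimize the largest distance to finitely many $F(y)$: Proposition 3.2.

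**(C)** One application of Brouwer's theorem, on one polytope, takes care of the moving constraints: Proposition 4.1.

Thus one of the two topological steps disappears. The other cannot disappear, since the theorem implies Brouwer's (Remark 5.4).

The devices themselves are not new. The minimization in (B) is the argument of Granas and Lassonde [12] for their elementary KKM principle. The reduction to a polytope which precedes it is the usual treatment of coercivity, as in Fan [11]. Step (C) specializes the approximation proof of Kakutani's theorem [14], with the choice of a largest ball as in Cellina [7]. Our contribution is to assemble them into a complete proof in the generality of [1].

Theorem 3.3 recovers Theorems 5.26 and 5.39 of [1] from the same lemmas. For these two theorems our argument is the classical one, and we claim only to shorten the route taken in [1].

Two corrections are unavoidable. In [1, Theorem 7.9 (b)] we replace $(\mathbb H_1)$ by $(\mathbb H_0)$, which is the hypothesis of the corresponding case of Theorem 5.39 there. In [1, Theorem 5.26 (1)(ii)] we add $\varphi(x,x)\ge0$, which is automatic in the other two theorems. Examples 5.1 and 5.2 show that both cases are false without these changes.

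## 2. Preliminaries

We write $d(z,A)$ for the distance from $z$ to $A$, with $d(z,\emptyset)=+\infty$. If $A$ is nonempty, $d(\cdot,A)$ is continuous, and it is convex when $A$ is convex.

The only fixed point result we use is Brouwer's theorem: *a continuous map of a nonempty compact convex subset of a finite-dimensional space into itself has a fixed point.* It enters through the following partition of unity argument, for which see Browder [5] and [10, Proposition 3.1].

**Lemma 2.1.** *Let $y_1,\dots,y_n\in X$, not necessarily distinct, and let $\Delta=\mathrm{Conv}\{y_1,\dots,y_n\}$ be covered by sets $U_1,\dots,U_n$, with each $U_i\cap\Delta$ open in $\Delta$. Then some $z\in\Delta$ satisfies $z\in\mathrm{Conv}\{y_i:\ z\in U_i\}$.*

*Proof.* On $\Delta$, the continuous function $w_i(z)=\min\{1,d(z,\Delta\setminus U_i)\}$ is positive exactly at the points of $U_i$. Take for $z$ a fixed point of the continuous map
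$$\Delta\to\Delta,\qquad z\mapsto\frac{\sum_i w_i(z)\,y_i}{\sum_i w_i(z)}.\qquad\square$$

The next lemma removes the case distinctions. For $\varphi=0$, implications of this kind go back to Bianchi and Pini [4].

**Lemma 2.2.** *Each of the following conditions implies $(\mathbb H_3)$:*

(i) *$(\mathbb H_1)$, $(\mathbb H_4)$ and $\varphi(x,x)\ge0$ for all $x\in C$;*

(ii) *$(\mathbb H_0)$, $(\mathbb H_5)$ and $\varphi\ge0$;*

(iii) *$(\mathbb H_1)$ and $(\mathbb H_7)$.*

*Proof.* Suppose that $z\in\mathrm{Conv}\,Y$ and $f(y,z)>\varphi(y,z)$ for every $y\in Y$.

(i) By φ-quasimonotonicity, $f(z,\cdot)\le0$ on $Y$, hence on $\mathrm{Conv}\,Y$. If $z\in Y$, then $0\le\varphi(z,z)<f(z,z)\le0$, which is absurd. So $z$ lies strictly between two distinct points of $\mathrm{Conv}\,Y$. Strict quasiconvexity gives $f(z,z)<0$, against $(\mathbb H_1)$.

(ii) Here $\min_{y\in Y}f(y,z)>0=f(z,z)$, against $(\mathbb H_5)$.

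(iii) By φ-pseudomonotonicity, $f(z,\cdot)<0$ on $Y$. Quasiconvexity gives $f(z,z)<0$, against $(\mathbb H_1)$. □

To pass from Minty solutions to standard ones, consider for $x,y\in C$ and $z_t=(1-t)x+ty$ the two implications
$$f(z_t,x)\le\varphi(z_t,x)\quad\forall t\in\,]0,1[\quad\Longrightarrow\quad f(x,y)\ge0,\tag{1}$$
$$f(x,y)<0\quad\Longrightarrow\quad f(x,z_t)<0\quad\forall t\in\,]0,1[.\tag{2}$$
We say that $f$ has the *global upper sign property* if (1) holds for all $x,y\in C$. It has the *local upper sign property* if, for each $x\in C$, (1) holds for all $y\in C$ close to $x$. For $\varphi(x,y)=\mu\|x-y\|^2$ with $\mu\ge0$, these are the μ-upper sign properties used in [1], which come from Castellani and Giuli [6], as does the next argument. Whenever (2) is assumed, it is assumed for all $x,y\in C$. It is condition (67) of [1].

**Lemma 2.3.** *Let $D\subset C$ be convex and $x\in D$. Then $f(x,y)\ge0$ for all $y\in D$ in each of the following situations:*

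(i) *$x\in F(y)$ for all $y\in D$, and $f$ has the global upper sign property;*

(ii) *$x\in F(y)$ for all $y\in D$ close to $x$, $f$ has the local upper sign property, and (2) holds.*

*Proof.* In (i), the premise of (1) holds because $z_t\in D$. In (ii), the same reasoning applies to the pair $(x,z_s)$ for small $s>0$ and gives $f(x,z_s)\ge0$. By (2), this excludes $f(x,y)<0$. □

## 3. Existence Theorems for $EP(f,C)$

The coercivity condition for a fixed set is the following.

$(C_1)$ For some nonempty compact convex set $B\subset C$, each $z\in C\setminus B$ admits $y\in B$ with $f(y,z)>\varphi(y,z)$.

Equivalently, $\bigcap_{y\in B}F(y)\subset B$. In particular $M^\varphi(f,C)\subset B$. If $C$ is compact, $(C_1)$ holds with $B=C$.

**Lemma 3.1.** *Assume $(\mathbb H_2)$ and $(C_1)$. If $M^\varphi(f,C)=\emptyset$, there is a nonempty finite set $Y\subset C$ such that*
$$\mathrm{Conv}\,Y\cap\bigcap_{y\in Y}F(y)=\emptyset.\tag{3}$$

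*Proof.* Since $B$ is compact, $B\cap\bigcap_{y\in A}F(y)=\emptyset$ for some finite $A\subset C$. By $(C_1)$, it follows that $\bigcap_{y\in A\cup B}F(y)=\emptyset$.

The set $D=\mathrm{Conv}(A\cup B)\subset C$ is compact, being a continuous image of the product of $B$ and a simplex. Hence $D\cap\bigcap_{y\in Y}F(y)=\emptyset$ for some nonempty finite $Y\subset A\cup B$. As $\mathrm{Conv}\,Y\subset D$, we obtain (3). □

The following proposition takes the place of the KKM lemma in Section 4. Its proof does not use Lemma 2.1.

**Proposition 3.2.** *Assume $(\mathbb H_2)$, $(\mathbb H_3)$ and $(C_1)$, and let every $F(y)$ be convex. Then $M^\varphi(f,C)\neq\emptyset$.*

*Proof.* Otherwise, choose a set $Y$ of least cardinality satisfying (3). Since $(\mathbb H_3)$ gives $y\in F(y)$, the sets $F(y)$ are nonempty and $Y$ has at least two points. Let $z$ minimize
$$g=\max_{y\in Y}d(\cdot,F(y))$$
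on $\mathrm{Conv}\,Y$. By (3) and $(\mathbb H_2)$, $g(z)>0$.

By $(\mathbb H_3)$, $z\in F(a)$ for some $a\in Y$. By minimality of $Y$, some $w\in\mathrm{Conv}(Y\setminus\{a\})$ belongs to $F(y)$ for all $y\in Y\setminus\{a\}$. For $0<t<1$, the point $v_t=(1-t)z+tw\in\mathrm{Conv}\,Y$ satisfies
$$d(v_t,F(a))\le t\|w-z\|,\qquad d(v_t,F(y))\le(1-t)\,g(z)\quad\forall y\in Y\setminus\{a\},$$
the second inequality by convexity of $F(y)$. Thus $g(v_t)<g(z)$ for small $t$, a contradiction. □

For a general φ the sets $F(y)$ need not be convex, and Lemma 2.1 is used instead of the minimization. The resulting theorem is not needed in Section 4. The argument for its second part is that of Aussel and Hadjisavvas [3], adapted to bifunctions in [6].

**Theorem 3.3.** *Assume $(\mathbb H_2)$.*

(1) *Suppose that $(C_1)$ holds, together with $(\mathbb H_3)$ or one of the conditions (i)–(iii) of Lemma 2.2. Then $\emptyset\ne M^\varphi(f,C)\subset B$. If $f$ also has the global upper sign property, then $M^\varphi(f,C)\subset S(f,C)$.*

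(2) *Suppose that $(\mathbb H_6)$ holds and $\varphi\ge0$. Then $M_L^\varphi(f,C)\ne\emptyset$. If $f$ also has the local upper sign property and satisfies implication (2), then $M_L^\varphi(f,C)\subset S(f,C)$.*

*Proof.* The inclusions follow from $(C_1)$ and Lemma 2.3, so only nonemptiness remains.

(1) By Lemma 2.2, $(\mathbb H_3)$ holds. If $M^\varphi(f,C)=\emptyset$, take $Y$ as in (3). The sets $C\setminus F(y)$, $y\in Y$, cover $\mathrm{Conv}\,Y$. Lemma 2.1 yields $z\in\mathrm{Conv}\{y\in Y:\ z\notin F(y)\}$, against $(\mathbb H_3)$.

(2) Since $(\mathbb H_3)$ fails, there are a finite set $Y$ and a point $z\in\mathrm{Conv}\,Y$ lying in $V=C\setminus\bigcup_{y\in Y}F(y)$. The set $V$ is open in $C$. For $v\in V$, φ-quasimonotonicity gives $f(v,\cdot)\le0$ on $Y$. By quasiconvexity, $f(v,z)\le0\le\varphi(v,z)$. Hence $z\in M_L^\varphi(f,C)$. □

**Remark 3.4.** Taking $B=C$ in part (1) gives [1, Theorem 5.26], corrected as announced. Taking $\varphi(x,y)=\mu\|x-y\|^2$ with $\mu\ge0$ gives [1, Theorem 5.39], without its discontinuity hypothesis. The last two assertions of [1, Theorem 5.39 (2)] are made after adding $(\mathbb H_0)$ and strict quasiconvexity to $(\mathbb H_6)$. By Lemma 2.2 (i) these hypotheses are incompatible, so those assertions hold vacuously.

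## 4. Quasi-equilibrium problems

In this section $\varphi=0$, and $K:C\rightrightarrows C$ has nonempty convex values. We use three conditions.

$(h_1)$ The graph of $K$ is closed in $C\times C$, and $K$ is lower semicontinuous: if $u_n\to x$ in $C$ and $y\in K(x)$, there are $y_n\in K(u_n)$ with $y_n\to y$.

$(h_2')$ The set $\{(y,z)\in C\times C:\ f(y,z)\le0\}$ is closed in $C\times C$.

$(C_3)$ Some compact convex set $B\subset C$ meets every $K(x)$, and for every $x\in C$, each $z\in K(x)\setminus B$ admits $y\in K(x)\cap B$ with $f(y,z)>0$.

Condition $(h_2')$, also used in [8, 10], follows from condition $(h_2)$ of [1]. The latter requires that, whenever $y_n\rightharpoonup y$ and $z_n\to z$, the implication $\liminf f(y_n,z_n)\le0\Rightarrow f(y,z)\le0$ hold along some subsequence. It suffices to apply this to norm convergent sequences with $f(y_n,z_n)\le0$ for all $n$.

**Proposition 4.1.** *Assume $(h_1)$, $(h_2')$, $(C_3)$ and $(\mathbb H_3)$, and let every $F(y)$ be convex. Then $MQEP(f,K)$ has a solution, and all its solutions lie in $B$.*

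*Proof.* For $x\in C$ put
$$M(x)=K(x)\cap\bigcap_{y\in K(x)}F(y).$$
The solutions are the points $x$ with $x\in M(x)$. Each $M(x)$ is convex and closed in $C$. Proposition 3.2, applied on $K(x)$ with the compact convex set $K(x)\cap B$, shows that $M(x)\neq\emptyset$. By $(C_3)$, $M(x)\subset B$, which proves the last assertion.

We claim that
$$u_n\to u\ \text{ in }B,\quad z_n\in M(u_n)\quad\Longrightarrow\quad d(z_n,M(u))\to0.\tag{4}$$
As $B$ is compact, it is enough to show that $z_n\to z$ forces $z\in M(u)$. The closed graph gives $z\in K(u)$. Given $y\in K(u)$, choose $y_n\in K(u_n)$ with $y_n\to y$. Then $f(y_n,z_n)\le0$, so $f(y,z)\le0$ by $(h_2')$. This proves (4).

Suppose now that there is no solution, so that $\delta(u)=\frac12d(u,M(u))>0$ for all $u\in B$. By (4), each $u\in B$ has a radius $r(u)\in\,]0,\delta(u)]$ such that
$$v\in B,\quad\|v-u\|<2r(u),\quad z\in M(v)\quad\Longrightarrow\quad d(z,M(u))<\delta(u).\tag{5}$$
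Cover $B$ by finitely many open balls $U_i$ with centers $u_i\in B$ and radii $r(u_i)$, and pick $z_i\in M(u_i)$. The convex hull of the $z_i$ lies in $B$, so Lemma 2.1 provides a point
$$x\in\mathrm{Conv}\{z_i:\ i\in I\},\qquad\text{where } I=\{i:\ x\in U_i\}.$$
Among the centers $u_i$, $i\in I$, let $u$ be one with the largest radius. For $i\in I$ we have $\|u_i-u\|<2r(u)$, hence $d(z_i,M(u))<\delta(u)$ by (5). Convexity of $M(u)$ gives $d(x,M(u))<\delta(u)$. Therefore
$$2\delta(u)=d(u,M(u))\le\|u-x\|+d(x,M(u))<2\delta(u),$$
a contradiction. □

We can now state [1, Theorem 7.9], with case (b) corrected and $(h_2)$ weakened to $(h_2')$.

**Theorem 4.2.** *Let $C$ be a nonempty convex subset of a normed space, let $K:C\rightrightarrows C$ have nonempty convex values, and let $f:C\times C\to\mathbb R$. Assume $(h_1)$, $(h_2')$, $(C_3)$ and one of the following, with $\varphi=0$:*

(a) *$(\mathbb H_3)$ holds and each $f(x,\cdot)$ is quasiconvex;*

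(b) *$(\mathbb H_0)$ and $(\mathbb H_5)$ hold and each $f(x,\cdot)$ is quasiconvex;*

(c) *$(\mathbb H_1)$ and $(\mathbb H_4)$ hold;*

(d) *$(\mathbb H_1)$ and $(\mathbb H_7)$ hold;*

(e) *$(\mathbb H_0)$ and $(\mathbb H_6)$ hold, each $f(x,\cdot)$ is strictly quasiconvex, and $f$ is not continuous in its first argument.*

*Then the solution set of $MQEP(f,K)$ is a nonempty subset of $B$. Each of its points solves $QEP(f,K)$ if $f$ has the global upper sign property, or if $f$ has the local one and satisfies (2).*

*Proof.* Case (e) is contained in (c). In all cases $f(y,\cdot)$ is quasiconvex, so $F(y)$ is convex, and $(\mathbb H_3)$ holds by assumption or by Lemma 2.2. Proposition 4.1 gives the first assertion. For the second, apply Lemma 2.3 at a solution $x$, with $D=K(x)$. □

**Remark 4.3.** (1) Case (e) never occurs, since it both implies and denies $(\mathbb H_3)$. It is listed only to match [1].

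(2) The upper sign property in [1, Theorem 7.9] has to be read as the global one. The local property alone is not enough, by Example 5.3.

## 5. Examples and counter-examples

In the three examples $C=B=[0,1]$ and, where a constraint map is needed, $K(x)=C$ for all $x$.

**Example 5.1.** Let $f\equiv1$ and $\varphi=0$. Conditions $(\mathbb H_1)$, $(\mathbb H_5)$, $(h_1)$, $(h_2)$ and $(C_3)$ hold, and $f(x,\cdot)$ is quasiconvex. Yet $MQEP(f,K)$ has no solution. Thus [1, Theorem 7.9 (b)] fails with $(\mathbb H_1)$ in place of $(\mathbb H_0)$.

**Example 5.2.** Let $f(x,y)=y-x$, and put $\varphi(0,y)=-1$ and $\varphi(x,y)=0$ for $x>0$. If $f(x,y)>0$, then $y>0$ and $f(y,x)<0=\varphi(y,x)$. Also $f$ vanishes on the diagonal and $f(x,\cdot)$ is strictly increasing, so $(\mathbb H_1)$ and $(\mathbb H_4)$ hold. The sets $F(0)=\emptyset$ and $F(y)=[0,y]$ for $y>0$ are closed, but $M^\varphi(f,C)=\emptyset$. Thus [1, Theorem 5.26 (1)(ii)] fails for unrestricted φ.

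**Example 5.3.** Let $\varphi=0$ and
$$f(x,y)=\begin{cases}\min\{0,\ \tfrac14+x-y\}&\text{if }x\le\tfrac12,\\ \min\{0,\ \tfrac14-x+y\}&\text{if }x>\tfrac12.\end{cases}$$
Since $f\le0$ and each $f(x,\cdot)$ is monotone, $(h_2)$ and the hypotheses of Theorem 4.2 (a) hold. The local upper sign property holds because $f(x,y)=0$ for $|x-y|\le\frac14$. However, $f(x,1)<0$ for $x\le\frac12$ and $f(x,0)<0$ for $x>\frac12$, so $QEP(f,K)$ has no solution.

**Remark 5.4.** Both existence theorems contain Brouwer's. Let $C=B\subset\mathbb R^n$ be nonempty, compact and convex, let $T:C\to C$ be continuous, and let $\varphi=0$.

Theorem 4.2 (a) with $f=0$ and $K(x)=\{Tx\}$ gives a fixed point of $T$. For Theorem 3.3 (1), take $f(y,z)=\|z-Tz\|-\|y-Tz\|$. Continuity gives $(\mathbb H_2)$, and convexity of the norm gives $(\mathbb H_3)$. A Minty solution $z$, tested at $y=Tz$, satisfies $z=Tz$.

## 6. Conclusion

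Once its case (b) is corrected, the five cases of the quasi-equilibrium theorem of [1] reduce to one: proper quasimonotonicity with convex sets $F(y)$. Under the closedness, continuity and coercivity hypotheses of that theorem, this convexity serves twice. It makes the problem on each constraint set elementary, and it allows solutions for nearby constraint sets to be averaged. A single application of Brouwer's theorem then completes the proof in any normed space.
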